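\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Id}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ai}{Ai}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}

\title{On the Interactive Slepian--Wolf Theorem:\\
Quantum Side Information and a Varentropy Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alice must tell Bob the value of a random variable about which he has side
information. They share random bits and pay for every bit sent in either
direction. For classical side information with conditional entropy $H$,
Kozachinskiy showed that $H+2\sqrt H+\log(1/\eps)+O(1)$ bits on average suffice
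for error $\eps$.

We prove the bound
$H+\min\{\sqrt{2H},\,\kappa V^{1/4}\}+\log(1/\eps)+O(\log(H+2))$, where $V$ is
the conditional varentropy and $\kappa=2.346\ldots$ It holds even when the side
information is an arbitrary finite-dimensional quantum system, which Bob is
allowed to disturb. The communication is classical, and the bound does not
depend on the dimension. We deduce that the Braverman--Rao compression of a
single classical message extends to a quantum receiver.

These results follow from a bound in terms of the whole distribution of the
information density. Suppose that Bob's input is a random permutation of any
fixed distribution whose nonzero probabilities are at least $2^{-N}$. Then, at
error $1/N$, our protocol is optimal among classical protocols up to $O(\log N)$
bits. It follows that $\kappa$ cannot be lowered for such protocols.
\end{abstract}

\section{Introduction}

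Suppose that Alice observes $X$, Bob observes a correlated $Y$, and Bob wants to
learn $X$. For many independent copies, Slepian and Wolf \cite{SW} showed that
$H=H(X|Y)$ bits per copy are enough. For a single copy it is natural to ask for
an \emph{expected} length close to $H$. This requires interaction, since Alice
does not know how surprising her value is to Bob.

Orlitsky \cite{Orl} achieved $H+O(\log(H+2))$ bits for pairs that are uniform on
their support. For general pairs and error $\eps$, the protocol of Braverman and
Rao \cite{BR} uses $H+5\sqrt H+O(\log(1/\eps))$ bits. Kozachinskiy
\cite[Theorem 3.1]{Koz} reduced this to
\begin{equation}\label{old}
H+2\sqrt H+\log(1/\eps)+O(1).
\end{equation}
To our knowledge this is the best published bound for arbitrary pairs. We
improve it in two directions.

The first concerns the quantity under the root. Let $V$ be the variance of the
information density $Z=\log(1/\Pr[X|Y])$, whose mean is $H$. We show that
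\begin{equation}\label{new}
H+\min\bigl\{\sqrt{2H},\ \kappa V^{1/4}\bigr\}+\log(1/\eps)+6\log(H+2)+O(1)
\end{equation}
bits suffice. Here $\kappa=(4\zeta/3)^{3/4}=2.346\ldots$, where
$-\zeta=-2.338\ldots$ is the largest zero of the Airy function. Bound
\eqref{new} implies \eqref{old}, and it replaces $\sqrt H$ by a term of smaller
order whenever $V=o(H^2)$.

The closest earlier result is due to Tyagi, Viswanath and Watanabe
\cite[Theorem 1]{TVW}, who extend a scheme of Yang and He \cite{YH}. Their
overhead is about $2\sqrt w$ if $Z$ lies in an interval of length $w$, which is
roughly $n^{1/4}$ for $n$ independent copies. The probability of leaving the
interval counts as error, so knowledge of the variance alone gives
$O((V/\eps)^{1/4})$. In \eqref{new} the error enters only through
$\log(1/\eps)$.

The second direction concerns Bob's input. We prove \eqref{new} when he holds a
\emph{quantum} register $B$, with $H=H(X|B)$ the conditional von Neumann
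entropy. Devetak and Winter \cite{DW} identified $H(X|B)$ as the asymptotic
rate, and Renes and Renner \cite{RR} described the one-shot fixed-length cost by
a smooth max-entropy, which can be far larger. We know of no earlier
dimension-free one-shot bound with leading term $H(X|B)$. For sending quantum
states there is no such bound: Anshu, Garg, Harrow and Yao \cite{AGHY} showed
that the expected cost can greatly exceed the entropy, even with interaction.
The difficulty in our setting is that every attempt to decode disturbs the
register that Bob needs for the next attempt.

In \cite{BR,Koz} the transmission problem goes together with the compression of
one-round protocols. We obtain the quantum counterpart. A classical message,
sampled from a classical input and carrying $I$ bits of information to a quantum
receiver, can be delivered in $I+\sqrt{2I}+\log(1/\eps)+O(\log(I+2))$ bits on
average. In all our results Bob's register may be disturbed, and computation is
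unrestricted.

Bound \eqref{new} is a consequence of our main result, Theorem~\ref{main}, which
bounds the cost by a functional $\Phi(Z)$ of the distribution of $Z$. In the
last section we prove a matching lower bound for classical protocols with small
error. It applies to every source in which Bob's input is a random permutation
of a fixed distribution. The Appendix gives such sources for which $\kappa$ is
the right constant. We do not claim optimality for every source, nor optimality
of the term $\log(1/\eps)$.

\section{Definitions}

Logarithms are binary, $z^+=\max(z,0)$ and $z^-=\max(-z,0)$. Alphabets and
dimensions are finite, and $0<\eps<1$. The identity operator is $\Id$. We use
repeatedly that $0<C\le C'$ implies $C'^{-1}\le C^{-1}$.

\subsection{Information Theory}

In a \emph{source} $(X,B)$, Alice gets $x\in\mathcal X$ with probability $p(x)$,
and Bob gets a register in the state $\rho_x$. Put $\omega_x=p(x)\rho_x$ and
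$\rho=\sum_x\omega_x$. Then
\[
H=H(X|B)=\sum_x\Tr\omega_x(\log\rho-\log\omega_x).
\]
A classical pair $(X,Y)$ corresponds to diagonal matrices $\omega_x$ with
entries $\Pr[X=x,Y=y]$.

\begin{definition}
Write $\omega_x=\sum_i\lambda_{xi}e_{xi}e_{xi}^*$, where $\lambda_{xi}>0$ and
the vectors $e_{xi}$ are orthonormal for each $x$. Choose $(x,i)$ with
probability $\lambda_{xi}$, and measure the observable $\rho$ in the state
$e_{xi}$, obtaining an eigenvalue $\mu$. The \emph{information density} is
$Z=\log(\mu/\lambda_{xi})$, and the \emph{varentropy} is $V=\Var Z$.
\end{definition}

This is the construction of Nussbaum and Szko{\l}a \cite{NS}. We have $\E Z=H$,
and $V$ is the usual conditional information variance \cite{TH}. For a classical
pair, $Z=\log(1/\Pr[X|Y])$. In general $Z$ can be negative, but only slightly.

\begin{lemma}\label{neg}
Let $e$ be a unit vector, $\lambda>0$ and $\lambda ee^*\le\tau$. If $\mu$ is the
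result of measuring $\tau$ in the state $e$, then
$\E(\log(\mu/\lambda))^-\le1$. In particular, $\E Z^+\le H+1$.
\end{lemma}
\begin{proof}
The vector $e$ lies in the support of $\tau$. Taking inverses there,
$\E[\lambda/\mu]=\|\tau^{-1/2}\lambda ee^*\tau^{-1/2}\|\le1$. Now use
$(\log(\mu/\lambda))^-\le\log(1+\lambda/\mu)$ and Jensen's inequality.
\end{proof}

\subsection{Communication Protocols}

A protocol is a finite binary tree, each inner vertex of which belongs to one
player, who sends one classical bit there. Alice's bits depend on $x$ and on the
public randomness. Bob obtains his bits and his output by measuring his
register, possibly many times. The \emph{expected length} counts the bits of
both players and is averaged over the source, the randomness and the measurement
outcomes. A protocol is \emph{classical} if it is an ordinary randomized
protocol for a classical pair.

A protocol has \emph{error $\eps$ on every input} if, for every
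$x\in\mathcal X$ and every state of the register, Bob outputs $x$ with
probability at least $1-\eps$. Our upper bounds have this guarantee. Our lower
bounds assume only that the error averaged over the source is small.

\begin{definition}
A \emph{schedule} is an infinite set $S$ of nonnegative integers. Put
\[
S(z)=\min\{s\in S:s\ge z\},\qquad c_S(z)=S(z)+|\{s\in S:s<z\}|,
\]
and let $\Phi(Z)=\inf_S\E\,c_S(Z)$.
\end{definition}

Informally, Bob needs $z$ bits from Alice, and at each point of $S$ he spends
one bit to ask for more. The function $c_S$ is nondecreasing, and
$c_S(z)=c_S(\lceil z^+\rceil)$. Minimizing its mean is the checking problem of
reliability theory \cite{BHP,Kel}.

\section{One-shot Slepian--Wolf theorem with quantum side information}

We begin with an auxiliary problem. Alice holds $x$, and Bob holds a register in
an arbitrary state. His beliefs are described by operators $\Lambda_{x'}\ge0$
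with $\sum_{x'}\Lambda_{x'}\le\Id$. As in \cite{YH,BR,Koz}, Alice sends hash bits
until Bob stops her. Bob's measurements are chosen so that their combined effect
after any number of stages has a closed form.

\begin{lemma}\label{stages}
Let $m_1,m_2,\ldots$ be reals and $0=n_0<n_1<n_2<\cdots$ integers. There is a
public-coin procedure, working in stages, in which Alice has sent $n_j$ bits and
Bob $j$ bits by the end of Stage $j$. For every $x$, every state $\sigma$ and
every $j\ge1$:
\begin{itemize}
\item[(a)] it continues beyond Stage $j$ with probability at most
$\Tr\sigma(\Id+2^{m_j}\Lambda_x)^{-1}$;
\item[(b)] it stops at Stage $j$ with a wrong output with probability at most
$2^{m_j-n_j}$.
\end{itemize}
\end{lemma}

\begin{proof}
The public randomness specifies independent uniformly random functions
$h_1,h_2,\ldots:\mathcal X\to\{0,1\}$. Put $A_0=\mathcal X$ and $G_0=\Id$.
\emph{Stage $j$} runs as follows.
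\begin{enumerate}
\item Alice sends $h_i(x)$ for $n_{j-1}<i\le n_j$.
\item Bob finds the set $A_j$ of all $x'$ that agree with the $n_j$ bits
received. He computes $T_j=2^{m_j}\sum_{x'\in A_j}\Lambda_{x'}$,
$G_j=G_{j-1}+T_j$ and, for $x'\in A_j$,
\[
E_{j,x'}=2^{m_j}\int_0^1(G_{j-1}+uT_j)^{-1}\Lambda_{x'}(G_{j-1}+uT_j)^{-1}\,du.
\]
\item Bob performs the measurement with Kraus operators
$G_j^{-1/2}G_{j-1}^{1/2}$ (``continue'') and $E_{j,x'}^{1/2}G_{j-1}^{1/2}$
(``stop and output $x'$''). He tells Alice whether to continue.
\end{enumerate}
Differentiating $(G_{j-1}+uT_j)^{-1}$ in $u$ gives
$\sum_{x'\in A_j}E_{j,x'}=G_{j-1}^{-1}-G_j^{-1}$, so Step 3 is a valid
measurement.

By linearity we may assume that $\sigma=\psi\psi^*$. Fix the hash functions. The
``continue'' operators telescope, so the unnormalized state after $j$ such
outcomes is $G_j^{-1/2}\psi$. Hence the procedure goes beyond Stage $j$ with
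probability $\langle\psi,G_j^{-1}\psi\rangle$, and it outputs $x'$ at Stage $j$
with probability $\langle\psi,E_{j,x'}\psi\rangle$. Since $x\in A_j$, we have
$G_j\ge\Id+2^{m_j}\Lambda_x$. This proves (a).

For (b) we use that, for $C>0$, $M\ge0$ and $\delta\ge0$,
\begin{equation}\label{contract}
\|M^{1/2}(C+\delta M)^{-1}\psi\|\le\|M^{1/2}C^{-1}\psi\|.
\end{equation}
Indeed,
$M^{1/2}(C+\delta M)^{-1}=(\Id+\delta M^{1/2}C^{-1}M^{1/2})^{-1}M^{1/2}C^{-1}$,
and the first factor on the right has norm at most $1$. Put
\[
\delta_i=2^{m_i-n_i},\qquad
M_i=2^{n_i}\sum_{x'\in A_i\setminus\{x\}}\Lambda_{x'},
\]
so that $T_i=2^{m_i}\Lambda_x+\delta_iM_i$ and $M_0\le\Id$. An element of
$A_{i-1}\setminus\{x\}$ stays in $A_i$ with probability $2^{n_{i-1}-n_i}$.
Therefore
\begin{equation}\label{mart}
\E[M_i\mid h_1,\ldots,h_{n_{i-1}}]=M_{i-1}.
\end{equation}
Fix $j$ and $u\in[0,1]$. We build $G_{j-1}+uT_j$ by starting from its nonrandom
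part and adding the random parts in order:
\[
C_0=\Id+\Bigl(u2^{m_j}+\sum_{1\le i<j}2^{m_i}\Bigr)\Lambda_x,\qquad
C_i=C_{i-1}+\delta_iM_i\quad(1\le i<j),
\]
and $C_j=C_{j-1}+u\delta_jM_j=G_{j-1}+uT_j$. The operator $C_{i-1}$ depends only
on $h_1,\ldots,h_{n_{i-1}}$. So \eqref{contract} and then \eqref{mart} give, for
$1\le i\le j$,
\[
\E\|M_i^{1/2}C_i^{-1}\psi\|^2\le\E\|M_i^{1/2}C_{i-1}^{-1}\psi\|^2
=\E\|M_{i-1}^{1/2}C_{i-1}^{-1}\psi\|^2.
\]
Thus $\E\|M_j^{1/2}C_j^{-1}\psi\|^2\le\|M_0^{1/2}C_0^{-1}\psi\|^2\le1$. The
probability in (b) equals
\[
\delta_j\int_0^1\E\|M_j^{1/2}(G_{j-1}+uT_j)^{-1}\psi\|^2\,du\le\delta_j.\qedhere
\]
\end{proof}

A measurement defined by a similar integral, and inequality \eqref{contract},
appear in the one-stage decoder of Beigi and Tomamichel \cite[Lemma 3]{BT}. The
cumulative operators $G_j$ and the martingale \eqref{mart} let us use it
repeatedly on the same register with the same hash bits.

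Next we choose the operators $\Lambda_x$. We use the standard device of grouping
the eigenvalues of $\rho$ and pinching (see \cite{TH}). Its usual analysis loses
the logarithm of the number of groups, which is not bounded in terms of $H$. We
avoid this loss by treating one eigenvector at a time.

\begin{lemma}\label{beliefs}
For every source there are $\Lambda_x\ge0$ with $\sum_x\Lambda_x\le\Id$ such
that, for all real $m$ and $s$,
\[
\sum_x\Tr\omega_x(\Id+2^m\Lambda_x)^{-1}\le\Pr[Z>s]+2^{s-m+2}.
\]
\end{lemma}

\begin{proof}
For an integer $b$, let $P_b$ be the spectral projector of $\rho$ for the
interval $(2^{b-1},2^b]$. Put $\Lambda_x=\sum_b2^{-b}P_b\omega_xP_b$. Then
$\sum_x\Lambda_x=\sum_b2^{-b}P_b\rho P_b\le\Id$.

Fix $(x,i)$ and write $e=e_{xi}$, $\lambda=\lambda_{xi}$, $q_b=\|P_be\|^2$. We
have $\Lambda_x\ge\Gamma$, where $\Gamma=\lambda\sum_b2^{-b}(P_be)(P_be)^*$. The
nonzero vectors $P_be$ are orthogonal eigenvectors of $\Gamma$, with eigenvalues
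$\lambda2^{-b}q_b$, and their sum is $e$. Hence
\[
\langle e,(\Id+2^m\Lambda_x)^{-1}e\rangle
\le\sum_b\frac{q_b}{1+2^{m-b}\lambda q_b}
\le\sum_b\min\Bigl\{q_b,\frac{2^{b-m}}{\lambda}\Bigr\}.
\]
If $2^b\ge2^{s+1}\lambda$, then every eigenvalue in $(2^{b-1},2^b]$ gives $Z>s$.
So these terms contribute at most $\Pr[Z>s\mid x,i]$. The remaining terms are
bounded by a geometric series with sum at most $2^{s-m+2}$. Multiply by
$\lambda$ and sum over $(x,i)$.
\end{proof}

\begin{thm}\label{main}
For every source $(X,B)$ and every $\eps$ there is a public-coin protocol such
that:
\begin{itemize}
\item it has error $\eps$ on every input;
\item its expected length is at most
\[
\Phi(Z)+\log(1/\eps)+6\log(H+2)+O(1),
\]
where the $O(1)$ is an absolute constant.
\end{itemize}
\end{thm}

\begin{proof}
Take a schedule whose mean cost is at most $\Phi(Z)+1$, and add to it all the
numbers $2^i-1$, $i\ge0$. Call the result $S=\{s_1<s_2<\cdots\}$. Then
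$s_{j+1}\le2s_j+1$ and $S(z)\le2z^++1$. At most $\log(z^++1)+1$ of the new points
lie below $z$, so by Lemma~\ref{neg} and concavity
\begin{equation}\label{refine}
\E\,c_S(Z)\le\Phi(Z)+\log(H+2)+2.
\end{equation}
Run the procedure of Lemma~\ref{stages} with the operators of
Lemma~\ref{beliefs} and
\[
m_j=s_j+3\log(s_j+2),\qquad n_j=\lceil s_j+5\log(s_j+2)+\log(1/\eps)\rceil.
\]
On every input, the probability of a wrong output is at most
$\eps\sum_j(s_j+2)^{-2}<\eps$.

Let $J$ be the stage at which the procedure stops, and define $J'$ by
$s_{J'}=S(Z)$. Since $\Pr[J'>j]=\Pr[Z>s_j]$, the two lemmas give
\[
\Pr[J>j]\le\Pr[J'>j]+4(s_j+2)^{-3}.
\]
The length after $j$ stages is $L_j=n_j+j$, and $0\le L_{j+1}-L_j\le s_j+8$.
Therefore
\[
\E L_J=L_1+\sum_{j\ge1}(L_{j+1}-L_j)\Pr[J>j]
\le\E L_{J'}+\sum_{s\ge0}\frac{4(s+8)}{(s+2)^3}=\E L_{J'}+O(1).
\]
Moreover, $L_{J'}\le c_S(Z)+5\log(2Z^++3)+\log(1/\eps)+2$. The stated bound
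follows from \eqref{refine}, Lemma~\ref{neg} and concavity.

To make the tree finite, choose $j_0$ with
$\Pr[J>j_0]\,\lceil\log|\mathcal X|\rceil\le1$. If Bob has not stopped by Stage
$j_0$, Alice sends $x$ itself. This adds no error and at most one bit on
average.
\end{proof}

\textit{Remark.} For a classical pair all the operators above are diagonal.
Bob's measurements are then coin tosses with biases determined by $y$, and they
can be made with public randomness. So in this case the protocol is classical.

\section{One-shot Slepian--Wolf theorem with a varentropy bound}

We now estimate $\Phi$. Following Keller \cite{Kel}, we describe a schedule by a
smooth density of checks. A random shift turns this approximation into an
inequality.

\begin{lemma}\label{shift}
Let $t:(0,\infty)\to\mathbb R$ be increasing, concave, differentiable and
unbounded above. There is a random schedule $S$ such that, whenever
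$z=t(r)\ge0$,
\[
\E\,c_S(z)\le z+r+t'(r)/2+1.
\]
\end{lemma}

\begin{proof}
Let $U$ be uniform on $(0,1)$ and $S=\{\lceil t(j+U)^+\rceil:j=0,1,\ldots\}$.
Each point of $S$ below $z$ comes from some $j$ with $j+U<r$, and the expected
number of such $j$ is $r$. The first of the numbers $j+U$ that is at least $r$
equals $r+U'$, where $U'$ is uniform on $[0,1)$. By concavity,
$S(z)\le t(r+U')+1\le z+t'(r)U'+1$.
\end{proof}

We need some standard facts about the Airy function \cite[Chapter 9]{DLMF}. It
satisfies $\Ai''(u)=u\Ai(u)$, and both $\Ai$ and $\Ai'$ decay faster than
exponentially at $+\infty$. It is entire of order $3/2$, and its zeros
$-\zeta=-\zeta_1>-\zeta_2>\cdots$ are real, negative and simple. Put
$\theta=-\Ai'/\Ai$ on $(-\zeta,\infty)$. The differential equation and the
Hadamard product give
\begin{equation}\label{riccati}
\theta'(u)=\theta(u)^2-u=\sum_k(u+\zeta_k)^{-2}.
\end{equation}
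So $\theta$ is increasing and concave. It tends to $-\infty$ at $-\zeta$, and it
tends to $+\infty$ at $+\infty$ because $\theta(u)^2>u$.

\begin{thm}\label{explicit}
Let $\kappa=(4\zeta/3)^{3/4}$. For every source,
\[
\Phi(Z)\le H+\min\{\sqrt{2H},\ \kappa V^{1/4}\}+4.
\]
Hence the protocol of Theorem~\ref{main} has expected length at most
\eqref{new}.
\end{thm}

\begin{proof}
We have $\Phi(Z)=\Phi(Z^+)$. The mean $\bar z$ of $Z^+$ is at most $H+1$. Its
variance is at most $V$, since $z\mapsto z^+$ is $1$-Lipschitz. We apply
Lemma~\ref{shift} with $z=Z^+$ and average.

The choice $t(r)=hr-1$ with $h=\sqrt{2H+4}$ gives
\[
\Phi(Z)\le H+2+\frac{H+2}{h}+\frac h2\le H+\sqrt{2H}+4.
\]
Next, for $g>0$, take $t(r)=\bar z+2g^2\theta(r/g-\zeta)$. By \eqref{riccati},
\[
r+\frac{t'(r)}2=g\zeta+g\,\theta(r/g-\zeta)^2
=g\zeta+\frac{(t(r)-\bar z)^2}{4g^3}.
\]
So $\Phi(Z)\le H+2+g\zeta+V/(4g^3)$. The infimum of the last two terms over $g$
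is $\kappa V^{1/4}$; for $V>0$ it is attained at $g^4=3V/(4\zeta)$.
\end{proof}

For $n$ independent copies of a fixed source, classical or quantum, both $H$ and
$V$ are multiplied by $n$. The expected length is then at most
$nH+\kappa(nV)^{1/4}+\log(1/\eps)+O(\log n)$.

\section{One-round Compression for a Quantum Receiver}

Let $(X,B)$ be a source. Suppose that Alice uses private coins to draw a message
$\Pi$ from a distribution $P(\cdot|X)$. Its information cost is
\[
I=I(X:\Pi|B)=H(\Pi|B)-H(\Pi|X).
\]

\begin{thm}\label{compress}
There is a public-coin protocol of expected length at most
\[
I+\sqrt{2I}+\log(1/\eps)+O(\log(I+2))
\]
such that, for every $x$ and every state of the register, Bob's output is within
statistical distance $\eps$ of $P(\cdot|x)$.
\end{thm}

The theorem reproduces the message; it makes no claim about the final state of
$B$. As in \cite{Koz}, we first make Alice's coins public. For classical $B$
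this step is a theorem of Braverman and Garg \cite{BG}. We prove a quantum
version, using the exponential sampling rule of Li and El Gamal \cite{LE}.

\begin{lemma}\label{public}
There is a random function $F$ on $\mathcal X$, independent of $(X,B)$, such
that $F(x)$ has distribution $P(\cdot|x)$ for every $x$, and
\[
H(F(X)\mid B,F)\le I+2\log(I+2)+O(1).
\]
\end{lemma}

The proof is in Appendix~\ref{app:public}.

\begin{proof}[Proof of Theorem~\ref{compress}]
The players sample $F$ publicly. If $F=f$, they run the protocol of
Theorem~\ref{main} for the source $(f(X),B)$. On every input Bob obtains $F(x)$
with probability at least $1-\eps$. The conditional entropies of these sources
average to $H(F(X)|B,F)$. The function $h+\sqrt{2h}+6\log(h+2)$ is increasing
and concave, so Theorem~\ref{explicit} and Lemma~\ref{public} give the bound.
\end{proof}

\section{A Lower Bound for the Expected Communication}

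Let $W$ be any random variable with values in $[n]=\{1,\ldots,n\}$, and let
$\nu$ be its distribution. Let $Y$ be an independent uniformly random
permutation of $[n]$, and put $X=Y(W)$. We call $(X,Y)$ the \emph{permuted
source} of $\nu$. Its information density is $Z=\log(1/\nu(W))$.

\begin{thm}\label{lower}
Let $N\ge2$ be an integer, and let all nonzero probabilities of $\nu$ be at
least $2^{-N}$. Every classical protocol for the permuted source with average
error at most $\eps$ has expected length at least
\[
\Phi(Z)-5\log N-2\eps N-O(1).
\]
In particular, for $\eps=1/N$ the least expected length of a classical protocol
is $\Phi(Z)\pm O(\log N)$.
\end{thm}

The reason is that, until Alice has sent almost $Z$ bits, the conversation looks
to her as if the inputs were independent. So the moments at which Bob speaks
form a schedule that cannot depend on $Z$. The next lemma makes the first
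statement precise. We write $\E_*$ for the expectation when $X$ and $Y$ are
uniform and independent.

\begin{lemma}\label{blind}
Consider a deterministic protocol in which Alice always sends at most $z$ bits
and Bob at most $D$ bits. Let all probabilities of a distribution $\nu'$ on
$[n]$ be at most $\eta$, and suppose that $\Delta=\sqrt{\eta2^z(D+1)}\le1$. Then
the distributions of the pair ($X$, transcript) under the permuted source of
$\nu'$ and under independent uniform inputs are within statistical distance
$2\Delta$.
\end{lemma}

\begin{proof}
Fix a set $\mathcal E$ of such pairs. The inputs leading to a reachable leaf $l$
form a rectangle $\mathcal A_l\times\mathcal B_l$. Put
$\mathcal A'_l=\{x\in\mathcal A_l:(x,l)\in\mathcal E\}$,
$\alpha_l=|\mathcal A'_l|/n$ and $\beta_l=\Pr[Y\in\mathcal B_l]$. For a given
$l$, let $\chi_w$ be the indicator of $Y(w)\in\mathcal A'_l$, and let
$\xi_l=\sum_w\nu'(w)\chi_w-\alpha_l$. The first probability of $\mathcal E$
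minus the second equals $\sum_l\beta_l\,\E[\xi_l\mid Y\in\mathcal B_l]$.

Put $r=\Delta/\eta$. As $r\eta\le1$, the numbers $d_w=e^{r\nu'(w)}-1$ satisfy
$0\le d_w\le(r+r^2\eta)\nu'(w)$. A product of $k$ distinct indicators $\chi_w$
has mean at most $\alpha_l^k$. Expanding the product below, we get
\[
\E e^{r\xi_l}=e^{-r\alpha_l}\,\E\prod_w(1+d_w\chi_w)
\le e^{-r\alpha_l}\prod_w(1+d_w\alpha_l)\le e^{r^2\eta\alpha_l}.
\]
By Jensen's inequality,
\[
\E[\xi_l\mid Y\in\mathcal B_l]\le r\eta\alpha_l+r^{-1}\ln(1/\beta_l).
\]
The rectangles are disjoint, so $\sum_l\alpha_l\beta_l\le1$. Each $y$ is
compatible with at most $2^z$ leaves, so $\sum_l\beta_l\le2^z$. There are at
most $2^{z+D}$ leaves, and $\beta\ln(1/\beta)\le\beta D+2^{-D}$, so
$\sum_l\beta_l\ln(1/\beta_l)\le2^z(D+1)$. The difference of the probabilities is
therefore at most $r\eta+2^z(D+1)/r=2\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
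The bound is affine in the error, so by fixing the randomness we may assume that
the protocol $\pi$ is deterministic.

\emph{The schedule of an execution.} Suppose that on input $(x,y)$ Alice sends
$a$ bits and Bob sends $b$ bits. Call the number of bits that Alice has sent so
far the \emph{clock}. Let $a^*$ be the clock at the first moment when $\pi$ has
ended, or Bob has sent $2N$ bits, or the clock shows $N$. Let $S=S_{x,y}$
consist of all clock readings at which Bob sends a bit, together with all
integers $s\ge a^*$.

Fix an integer $z\in[0,N]$. Since $N\in S$, we have $c_S(z)\le2N$. We claim that
\begin{equation}\label{pathwise}
a+b\ge c_S(z)\quad\text{whenever }a\ge z.
\end{equation}
This is clear if $b\ge2N$. Otherwise $a^*=\min(a,N)\ge z$. Then $S(z)\le a$, and
each point of $S$ below $z$ accounts for a different bit of Bob.

Let $\pi_z$ be $\pi$ halted as soon as the clock shows $z$ or Bob has sent $2N$
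bits. We claim that $c_S(z)$ is determined by $x$ and the transcript of $\pi_z$.
If $\pi_z$ ends with the clock below $z$, the transcript determines $a^*$ and
all of $S$. Otherwise it determines $S\cap[0,z)$. In that case $S(z)$ is the
smaller of $N$ and the clock at the end of Alice's current run of bits, and this
run can be computed from $x$ and the transcript.

\emph{Conditioning on the information density.} For $0\le\ell\le N$ put
$f_\ell=\Pr[\lceil Z\rceil=\ell]$. Let $\E_\ell$ and $\eps_\ell$ denote the
expectation and the error conditioned on this event. Put
$d=\lceil5\log N\rceil+3$ and $z=(\ell-d)^+$, and assume that $f_\ell\ge N^{-2}$.
The conditioned source is the permuted source of a distribution with all
probabilities at most $\eta=2^{1-\ell}N^2$.

If $z>0$, then $\eta2^z\le1/(4N^3)$. So Lemma~\ref{blind} applies to $\pi_z$
with $D=2N$ and $\Delta\le1/N$, and it gives
\[
\E_\ell\,c_S(z)\ge\E_*c_S(z)-4.
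\]
For fixed $y$, Bob has at most $2^z$ possible outputs in executions with $a<z$.
Each of them equals $X$ with conditional probability at most $\eta$. Hence
\[
\Pr\bigl[a<z\bigm|\lceil Z\rceil=\ell\bigr]\le\eps_\ell+1/(4N^3).
\]
Both inequalities also hold if $z=0$, since then the transcript of $\pi_z$ is
empty and $X$ is uniform. Together with \eqref{pathwise} they give
\[
\E_\ell[a+b]\ge\E_*c_S(\ell-d)-2N\eps_\ell-5.
\]

\emph{Averaging.} The values $\ell$ with $f_\ell<N^{-2}$ have total probability
at most $2/N$. As $c_S(\ell-d)\le2N$, we obtain
\[
\E[a+b]\ge\E_*\sum_\ell f_\ell\,c_S(\ell-d)-2N\eps-9.
\]
For every schedule $S$ we have $c_S(\ell-d)=c_{S+d}(\ell)-d$, so the sum is at
least $\Phi(Z)-d$. This proves the lower bound. The last assertion of the
theorem follows from it and Theorem~\ref{main}, because $H\le N$.
\end{proof}

\begin{corollary}\label{sharp}
For every $\delta>0$ there are classical sources with $V\to\infty$ and
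$H=\Theta(\sqrt V)$ for which every classical protocol with average error at
most $1/H$ has expected length at least $H+(\kappa-\delta)V^{1/4}$.
\end{corollary}

These sources are constructed in Appendix~\ref{app:sharp}.

\appendix

\section{The proof of Lemma~\ref{public}}\label{app:public}

Let $t=(t_m)$ be independent exponential variables of mean $1$, one for each
message $m$, and let $F(x)$ be the message minimizing $t_m/P(m|x)$. The
minimizer has distribution $P(\cdot|x)$. The minimum is independent of the
minimizer and is exponential of mean $1$. Put
\[
\Pi=F(X),\qquad K=\lfloor\log(1/P(\Pi|X))\rfloor,\qquad\gamma=H(K|\Pi,B).
\]
Since $\E K\ge H(\Pi|X)-1$, the chain rule gives
\begin{equation}\label{chain}
H(\Pi,K|B)-\E K\le I+\gamma+1.
\end{equation}

Conditioned on $\Pi=m$ and $K=k$, the variable $t_m$ has mean at most $2^{-k}$.
Its differential entropy is then at most $\log e-k$, so its divergence from its
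unconditional distribution is at least $k-\log e$. Since $(\Pi,K)$ depends on
$t$ only through $F$, we get $I(\Pi,K:F)=I(\Pi,K:t)\ge\E K-\log e$. As $F$ is
independent of $B$,
\begin{align*}
H(\Pi|B,F)&\le H(\Pi,K|B,F)=H(\Pi,K|B)-I(\Pi,K,B:F)\\
&\le H(\Pi,K|B)-I(\Pi,K:F)\le I+\gamma+O(1).
\end{align*}

It remains to bound $\gamma$. The source $((\Pi,K),B)$ has operators
$\omega_{mk}=\sum_xP(m|x)\omega_x$, where the sum is over those $x$ with
$2^{-k-1}<P(m|x)\le2^{-k}$. With $\tau_m=\sum_k\omega_{mk}$, we have both
\[
\omega_{mk}\le\tau_m\qquad\text{and}\qquad\omega_{mk}\le2^{-k}\rho.
\]
Generate this source by choosing $m$, $k$ and an eigenvector of $\omega_{mk}$,
with probability equal to its eigenvalue $\lambda$, and giving that eigenvector
to Bob. This defines an additional classical variable
$Q=\lfloor\log\lambda\rfloor$.

Suppose that Bob, knowing $\Pi$, measures $\tau_\Pi$ and gets $\mu$. Then
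$\E\log(\mu/\lambda)=\gamma$, so Lemma~\ref{neg} gives
$\E|Q-\lfloor\log\mu\rfloor|\le\gamma+3$. Suppose instead that he measures
$\rho$ and gets $\mu'$. Then $\E\log(2^{-K}\mu'/\lambda)$ is the left side of
\eqref{chain}. Lemma~\ref{neg} with $\tau=2^{-k}\rho$ gives
$\E|Q+K-\lfloor\log\mu'\rfloor|\le I+\gamma+4$.

An integer-valued variable of mean absolute value at most $v$ has entropy at
most $\log(v+1)+O(1)$. By data processing, each of $H(Q|\Pi,B)$ and
$H(Q+K|\Pi,B)$ is therefore at most $\log(I+\gamma+2)+O(1)$. The two
measurements need not commute, but strong subadditivity combines the two bounds:
\[
\gamma\le H(Q,Q+K\mid\Pi,B)\le2\log(I+\gamma+2)+O(1).
\]
If $\gamma\le I+2$, this gives $\gamma\le2\log(I+2)+O(1)$. Otherwise it gives
$\gamma=O(1)$.\qed

\section{Random variables for which Theorem~\ref{explicit} is tight}
\label{app:sharp}

For a random variable $T$ with density $f$, put
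\[
\Psi(T)=\int\sqrt{2f(t)\Pr[T>t]}\,dt.
\]
This is the cost in Keller's continuous approximation \cite{Kel}.

\begin{lemma}\label{cells}
If $T$ takes values in $[0,1]$ and its density is continuous there, then
$\Phi(LT)\ge L\,\E T+(\Psi(T)-o(1))\sqrt L$ as $L\to\infty$.
\end{lemma}

\begin{proof}
For every schedule $S$,
\[
\E\,c_S(LT)-L\,\E T=\E[S(LT)-LT]+\sum_{s\in S}\Pr[LT>s].
\]
Fix a partition of $[0,1]$ into intervals. Consider one of them, of length $w$,
and let $f_0$ and $p_0$ be the minima of $f(t)$ and $\Pr[T>t]$ on it. If its
interior contains $k$ points of $S/L$, they cut it into $k+1$ pieces. Its
contribution to the right side is then at least
\[
\frac{Lf_0w^2}{2(k+1)}+kp_0\ge w\sqrt{2Lf_0p_0}-1.
\]
Sum over the intervals, let $L\to\infty$, and then refine the partition.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{sharp}]
Let $T$ have a continuous positive density on $[0,1]$, and let $L$ be a large
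integer. For $1\le\ell\le L$ put $p_\ell=\Pr[\lceil LT\rceil=\ell]=\Theta(1/L)$.
Let $\nu$ have $2^\ell$ points of probability $2^{-\ell}p_\ell$ for each $\ell$.
The information density of its permuted source can be coupled with $T$ so that
$0\le Z-LT\le\log L+O(1)$. Hence we may take $N=O(L)$, and
\[
H=L\,\E T+O(\log L),\qquad V=(1+o(1))L^2\Var T.
\]
By Theorem~\ref{lower}, the monotonicity of $c_S$ and Lemma~\ref{cells}, error
at most $1/H$ requires expected length at least
\[
H+\Bigl(\frac{\Psi(T)}{(\Var T)^{1/4}}-o(1)\Bigr)V^{1/4}.
\]
The ratio here is invariant under increasing affine maps. So it suffices to find
a variable $T_0$, with a continuous positive density on $\mathbb R$ and finite
variance, whose ratio is $\kappa$. Indeed, by Fatou's lemma, conditioning $T_0$
on a large interval then leaves the ratio above $\kappa-\delta/2$.

Let $U$ have density $w$ proportional to $\Ai^2$ on $(-\zeta,\infty)$, and put
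$T_0=\theta(U)$. The function $\theta'\Ai^2=(\Ai')^2-u\Ai^2$ has derivative
$-\Ai^2$, so $\Pr[U>u]=\theta'(u)w(u)$. The density of $T_0$ at $\theta(u)$ is
$w(u)/\theta'(u)$. Consequently
\[
\frac{\Psi(T_0)}{\sqrt2}=\E\,\theta'(U)
=\int_{-\zeta}^\infty\Pr[U>u]\,du=\zeta+\E U.
\]
Integration by parts on $(-\zeta,\infty)$ gives $\int\Ai\Ai'=0$ and
$\int(\Ai')^2=-\int u\Ai^2$. That is, $\E T_0=0$ and $\E T_0^2=-\E U$. By
\eqref{riccati}, $\E\,\theta'(U)=-2\E U$, and so $\E U=-\zeta/3$. Thus
$\Var T_0=\zeta/3$ and $\Psi(T_0)=2\sqrt2\,\zeta/3$. The ratio is
$2\sqrt2\,(\zeta/3)^{3/4}=\kappa$.
\end{proof}

\textit{Remark.} The example proposed in \cite[Appendix C]{Koz} is the permuted
source of $\nu(i)=1/(iH_n)$, where $H_n$ is the $n$-th harmonic number. Let $T$
be uniform on $[0,1]$, and let $W$ be the least $i$ with $H_i\ge TH_n$. Then
$Z=\log(WH_n)\ge T\log n$ as soon as $H_n\ge e$. For $\eps<1/\log n$,
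Theorem~\ref{lower} and Lemma~\ref{cells} give the lower bound
$\frac12\log n+(\frac{2\sqrt2}{3}-o(1))\sqrt{\log n}$, which has the form
conjectured there.

\end{document}
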